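# The best constant in an estimate of rational interpolation of a matrix function on a nonconvex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a compact set $K\subset\mathbb C$ with at least two points contain the points of interpolation $z_1,\dots,z_N$, $N\ge2$. Let $f$ be analytic near the segments joining $K$ with the spectrum of a matrix $A$. Let $r=u/v$, $\deg u<N$, interpolate $f$, where $v$ vanishes neither at the points $z_k$ nor on the spectrum. We study the estimate

$$\|f(A)-r(A)\|\le C\max_{t\in[0,1],\ \mu\in K}\Bigl\|\Omega(A)[v(A)]^{-1}\frac{(vf)^{(N)}\bigl((1-t)\mu\mathbf 1+tA\bigr)}{N!}\Bigr\|,$$

where $\Omega(z)=\prod_k(z-z_k)$. For convex $K$ it is known to hold with $C=1$. We prove that a constant depending only on $K$ and $N$ exists if and only if the set $\widehat K$, obtained by filling the holes of $K$, is quasiconvex. In that case the least constant equals $\varkappa^N$ up to factors polynomial in $N$. Here $\varkappa$ is the least number such that any two points of $\widehat K$ are joined in $\widehat K$ within the ellipse of eccentricity $1/\varkappa$ that has these points as foci.

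## Introduction

A standard way to compute a function $f$ of a square matrix $A$ is to substitute $A$ into an interpolant of $f$ [12]. Let a rational function $r=u/v$, $\deg u<N$, interpolate $f$ at the points $z_1,\dots,z_N$. We put $\Omega(z)=\prod_{k=1}^N(z-z_k)$ and

$$R(t,\mu)=\Omega(A)[v(A)]^{-1}\frac{(vf)^{(N)}\bigl((1-t)\mu\mathbf 1+tA\bigr)}{N!}.\tag{1}$$

Suppose that $f$ is analytic near the convex hull of these points and of the spectrum. Ferus, Kurbatov, and Kurbatova [9, Corollary 14] proved that in any norm

$$\|f(A)-r(A)\|\le\max\bigl\{\|R(t,\mu)\|:\ t\in[0,1],\ \mu\in\operatorname{co}\{z_1,\dots,z_N\}\bigr\}.\tag{2}$$

Polynomial versions of (2) appeared earlier in [14, 16].

The points of interpolation may lie on a curved set, for example, on an arc containing the spectrum of a unitary matrix. Their convex hull can then come much closer to the singularities of $f$ than the set itself. In this paper, we ask whether $\mu$ in (2) can be confined to a given compact set $K$ containing the points, and at what cost.

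We show (Theorems 10 and 12) that for $N\ge2$ the cost, taken over matrices of all sizes, is exactly the factor $C_{N-1}(\widehat K)$. Here $\widehat K$ is $K$ with its holes filled, and $C_n(K)$ is the best constant in the scalar inequality

$$n!\,\bigl|f[z_0,\dots,z_n]\bigr|\le C_n(K)\max_K|f^{(n)}|,\qquad z_0,\dots,z_n\in K,\tag{3}$$

for functions analytic near $K$.

Most of the paper is devoted to this constant for sets with connected complement. It is finite if and only if the quasiconvexity constant $q$ of $K$ is finite. In that case (Theorems 7 and 8)

$$\frac{\varkappa^n}{204\sqrt n}\le C_n(K)\le\min\bigl\{2\pi nq\,\varkappa^{n-1},\ q^{2n}\bigr\}.\tag{4}$$

The number $\varkappa\le q$ is defined in Section 1. It measures how far a path in $K$ must deviate from a chord. Thus the lengths of paths decide whether an estimate exists, while their deviation alone gives its rate of growth. No smoothness of $K$ is assumed.

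For convex sets, (3) with $C_n=1$ is the Hermite–Genocchi inequality [5]. Divided differences on smooth Jordan curves and arcs were bounded by Curtiss [8] and Cai [6], who also allow nonanalytic functions. According to [6], the argument of [8] gives a constant of order $a^{n^2}$. Cai obtained the factor $(1+\operatorname{diam}K)^{n-1}$ multiplied by a quantity that depends on the arc and on the derivatives of $f$ up to order $n+1$. We know of no earlier determination of the growth rate of $C_n(K)$. The finiteness criterion for $n=1$ is essentially known, see Kaufman and Wu [13] and Smith, Stolyarov, and Volberg [18]. We include a short proof of it (Proposition 9).

Section 6 contains the matrix estimates, including one for functions analytic only near $K$. In Section 7, we consider two arcs. The first shows that the order of the lower bound in (4) cannot be improved. For the second, we find $C_n$ exactly for odd $n$.

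In Sections 4 and 5, we prove the scalar bounds. Sections 2 and 3 prepare the necessary facts on divided differences and shortest paths. The notation is collected in Section 1.

## 1. Notation and preliminaries

We write $\mathbf 1$ for the identity matrix, $\sigma(A)$ for the spectrum, and $\|\cdot\|_2$ for the Euclidean norm and the matrix norm induced by it. The convex hull is denoted by $\operatorname{co}$.

The letter $K$ always means a compact subset of $\mathbb C$ with at least two points, and $\|g\|_K=\max_K|g|$. A function is *analytic near* $K$ if it is analytic on an open, possibly disconnected, set containing $K$. Let $\widehat K$ be the union of $K$ and the bounded components of its complement. We call $K$ *full* if $\widehat K=K$.

We use two standard facts. By Runge's theorem, a function analytic near a full set is a uniform limit of polynomials on some neighborhood of this set. A full connected set has arbitrarily small simply connected neighborhoods, namely the interiors of the level curves of the exterior conformal map.

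For $a,b\in K$, let $d_K(a,b)\le\infty$ be the infimum of the lengths of paths in $K$ from $a$ to $b$. If it is finite and $a\ne b$, it is attained on a simple arc, which we call a *shortest path*. We set

$$q(K)=\sup_{a\ne b}\frac{d_K(a,b)}{|a-b|}$$

and call $K$ *quasiconvex* if $q(K)<\infty$. For $\rho\ge1$ we consider the filled ellipse

$$E_\rho(a,b)=\{\zeta:\ |\zeta-a|+|\zeta-b|\le\rho|a-b|\}.$$

For quasiconvex $K$, let $\varkappa(K)$ be the infimum of $\rho\ge1$ such that any distinct $a,b\in K$ can be joined by a path in $K\cap E_\rho(a,b)$. This is a variant of the constant in Ahlfors' three-point condition [1]. Clearly, $1\le\varkappa(K)\le q(K)$.

## 2. Divided differences

Let $Z=(z_0,\dots,z_n)$ be a list of points, with repetitions allowed. We denote by $f[Z]$ the divided difference of $f$ at these points, and by $Z\setminus a$ the list with one copy of $a$ deleted. We recall the identities [5]

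$$f[Z,a]-f[Z,b]=(a-b)f[Z,a,b],\qquad \bigl((\cdot-a)f\bigr)[Z,a]=f[Z],\qquad f'[Z]=\sum_{i=0}^nf[Z,z_i].\tag{5}$$

For a full set $K$ and $n\ge1$, we define $C_n(K)\le\infty$ as the supremum of $n!\,|f[Z]|$ over all $Z\in K^{n+1}$ and all $f$ analytic near $K$ with $\|f^{(n)}\|_K\le1$. By Runge's theorem, it is enough to take polynomials $f$.

**Proposition 1.** *For a full set $K$ one has $1\le C_1(K)\le C_2(K)\le\dots$*

*Proof.* The first inequality is given by $f(z)=z$. Let $f$ be a polynomial and $F'=f$. By the last identity in (5),

$$n!\,|f[Z]|\le n!\sum_{i=0}^n|F[Z,z_i]|\le C_{n+1}(K)\,\|f^{(n)}\|_K.\qquad\square$$

Let $X$ and $Y$ be lists without common points that have $n+1\ge2$ entries in total. Consider the function of $z$ equal to $0$ near the points of $X$ and to $(z-\zeta)^{n-1}$ near the points of $Y$. We denote by $M(\zeta;X,Y)$ its divided difference at all the entries of $X$ and $Y$. This is a polynomial piece of a B-spline with complex knots (for complex splines, see [2]). Clearly, $M=0$ if one of the lists is empty, and $M(\zeta;a,b)=1/(b-a)$.

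Part (a) of the next proposition is the de Boor–Cox recurrence [4, 7].

**Proposition 2.** (a) *If $n\ge2$, $a\in X$, and $b\in Y$, then*

$$M(\zeta;X,Y)=\frac{\zeta-a}{b-a}M(\zeta;X,Y\setminus b)+\frac{b-\zeta}{b-a}M(\zeta;X\setminus a,Y).\tag{6}$$

(b) *Let $\zeta\in E_\rho(a,b)$ for all $a\in X$ and $b\in Y$. Then for any $a^*\in X$ and $b^*\in Y$,*

$$|M(\zeta;X,Y)|\le\frac{\rho^{n-1}}{|b^*-a^*|}.$$

*Proof.* (a) We write one factor $z-\zeta$ in the form

$$z-\zeta=\frac{\zeta-a}{b-a}(z-b)+\frac{b-\zeta}{b-a}(z-a)$$

and apply the second identity in (5).

(b) For $n=1$ there is nothing to prove. For $n\ge2$, we mark one copy of $a^*$ and one copy of $b^*$. We use (6), choosing an unmarked entry in each list that has one. Each of the two splines on the right either vanishes or retains both marked entries. The moduli of the coefficients in (6) sum to at most $\rho$, so induction applies. $\square$

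**Proposition 3.** *Let the $n+1$ entries of $Z$ take the distinct values $p_1,\dots,p_k$, $k\ge2$. Let $\gamma_l$ be a rectifiable path from $p_l$ to $p_{l+1}$, and let $f$ be analytic near these paths. Let $X_l$ consist of the entries equal to one of $p_1,\dots,p_l$, and $Y_l$ of the remaining entries. Then*

$$n!\,f[Z]=n\sum_{l=1}^{k-1}\int_{\gamma_l}M(\zeta;X_l,Y_l)f^{(n)}(\zeta)\,d\zeta.\tag{7}$$

*In particular, if $Z$ consists of $n-j$ copies of $a$ and $j+1$ copies of $b$, $0\le j\le n-1$, and $\gamma$ leads from $a$ to $b$, then*

$$n!\,f[Z]=\frac n{(b-a)^n}\binom{n-1}{j}\int_\gamma(\zeta-a)^j(b-\zeta)^{n-1-j}f^{(n)}(\zeta)\,d\zeta.\tag{8}$$

*Proof.* Let $T$ be the Taylor polynomial of $f$ of degree $n-1$ at $p_1$. Taylor's formula along the paths shows that for $z$ near $p_j$,

$$f(z)=T(z)+\sum_{l<j}\int_{\gamma_l}\frac{(z-\zeta)^{n-1}}{(n-1)!}f^{(n)}(\zeta)\,d\zeta+O\bigl((z-p_j)^n\bigr).$$

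The multiplicity of $p_j$ is at most $n$. Hence neither $T$ nor the last term contributes to $f[Z]$, and we obtain (7). Formula (8) follows from (7) and (6). $\square$

## 3. Shortest paths

In this section, $K$ is full and quasiconvex, and $\varkappa=\varkappa(K)$.

A closed curve in $K$ has winding number zero about every $x\notin K$, since the complement of $K$ is connected and unbounded. Therefore the increment of $\arg(z-x)$ along a path in $K$ depends only on the ends of the path.

Let $\gamma$ be a path in $K$ from $a$ to $b\ne a$. We denote by $W(a,b)$ the set of points outside $K\cup[a,b]$ about which the closed curve $\gamma+[b,a]$ has a nonzero winding number. This set does not depend on $\gamma$.

**Proposition 4.** *Let a compact convex set $E$ contain distinct points $a,b\in K$. The following conditions are equivalent:*

(a) *some path in $K\cap E$ joins $a$ and $b$;*

(b) *$W(a,b)\subseteq E$;*

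(c) *some path in $K\cap E$ of length $d_K(a,b)$ joins $a$ and $b$.*

*Proof.* The implications (c)$\Rightarrow$(a)$\Rightarrow$(b) are clear. Assume (b) and fix $\varepsilon>0$. We take a simply connected domain $U\supset K$ and an open convex polygon $P\supset E$ lying in the $\varepsilon$-neighborhoods of $K$ and $E$, respectively. All paths in $U$ from $a$ to $b$ are homotopic. Thus, for each such path $\Gamma$, the curve $\Gamma+[b,a]$ has winding number zero about every point outside $U\cup P$.

Let $\mathcal L$ be the set of lines containing the sides of $P$. Consider the broken lines in $U$ from $a$ to $b$ that have length less than $d_K(a,b)+\varepsilon$ and no vertices on the lines of $\mathcal L$. Let $\Gamma$ be one of them with the least total number of crossings with these lines.

Suppose that $\Gamma$ crosses $\ell\in\mathcal L$, and let $I$ be a component of $\ell\cap U$ containing a crossing. Both ends of the interval $I$ lie outside $U\cup P$, so the winding number vanishes at both. It changes by $\pm1$ at each crossing, and $[b,a]$ does not meet $\ell$. Hence $\Gamma$ crosses $I$ at least twice.

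We take a point $x$ of $\Gamma$ just before its first crossing with $I$ and a point $y$ just after the last one. They can be chosen off the lines of $\mathcal L$ and so that $[x,y]\subset U$. We replace the part of $\Gamma$ between them by $[x,y]$. The length does not increase, and the number of crossings with $\ell$ decreases. The segment crosses any other line at most once, and only if the deleted part did so. This contradicts the choice of $\Gamma$.

Thus $\Gamma$ has no crossings and lies in $P$. Letting $\varepsilon\to0$ and using the Arzelà–Ascoli theorem, we obtain (c). $\square$

By Proposition 4, $W(a,b)\subseteq E_\rho(a,b)$ for all $\rho>\varkappa$, and hence for $\rho=\varkappa$. So the infimum defining $\varkappa$ is attained on shortest paths. In particular, $\varkappa=1$ if and only if $K$ is convex.

**Proposition 5.** *Let $Q$ be a convex polygon or a segment with $k\ge2$ vertices, and let $Q\cap K$ be exactly the set of these vertices. Then they can be numbered $p_1,\dots,p_k$ consecutively along the boundary of $Q$ so that:*

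(a) *for each $l<k$, some shortest path $\gamma_l$ from $p_l$ to $p_{l+1}$ lies in all the ellipses $E_\varkappa(p_i,p_j)$, $i\le l<j$;*

(b) *$\sum_{l=i}^{j-1}|p_{l+1}-p_l|\le d_K(p_i,p_j)$ for $i<j$.*

*Proof.* The case $k=2$ has just been considered, so let $k\ge3$. For $i\ne j$, let $\gamma_{ij}$ be a shortest path from $p_i$ to $p_j$ lying in $E_\varkappa(p_i,p_j)$. The open segment $(p_i,p_j)$ does not meet $K$. Hence $\gamma_{ij}+[p_j,p_i]$ is a Jordan curve. The closed region $J_{ij}$ bounded by it satisfies

$$J_{ij}\subseteq\operatorname{co}\gamma_{ij}\subseteq E_\varkappa(p_i,p_j).$$

For $x\notin K$, let $\theta_{ij}(x)$ be the increment of $\arg(z-x)$ along $\gamma_{ij}$. These functions are continuous, and $\theta_{ij}=\theta_{il}+\theta_{lj}$.

On the connected set $Q\setminus K$, the value $\theta_{ij}(x)$ is never a multiple of $2\pi$. Otherwise $p_i$ and $p_j$ would lie on one ray from $x$, and the nearer of them would not be a vertex. The midpoint of $[p_i,p_j]$ is a limit of points outside $J_{ij}$. At such points $\theta_{ij}$ equals the increment along the segment, so $|\theta_{ij}|=\pi$ at the midpoint. Consequently, on $Q\setminus K$ the function $\theta_{ij}$ has a constant sign, and $|\theta_{ij}|<2\pi$.

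By additivity, we can number the vertices so that

$$0<\theta_{ij}(x)<2\pi,\qquad i<j,\quad x\in Q\setminus K.$$

Taking $x$ inside $Q$, we see that this numbering is consecutive along the boundary.

Let $i<l<j$, and let $x$ lie in the open triangle $p_ip_lp_j$. The rays from $x$ to its vertices form the angles $\theta_{il}$, $\theta_{lj}$, and $2\pi-\theta_{ij}$, each less than $\pi$. Therefore $\theta_{ij}(x)>\pi$. The increment along $[p_j,p_i]$ has modulus less than $\pi$, so the Jordan curve winds about $x$. Thus the triangle lies in $J_{ij}$, and in particular $p_l\in J_{ij}$.

A path in $K$ from $p_l$ to $p_i$ cannot meet the open segment $(p_i,p_j)$. Hence it stays in $J_{ij}$ until it meets $\gamma_{ij}$. It follows that all the points $p_i,\dots,p_j$ can be joined with each other in $K\cap E_\varkappa(p_i,p_j)$. By Proposition 4, this ellipse contains $W(p_l,p_{l+1})$ whenever $i\le l<j$. Applying Proposition 4 to the intersection of these ellipses, we obtain (a).

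Finally, $\operatorname{co}\{p_i,\dots,p_j\}\subseteq\operatorname{co}\gamma_{ij}$. The perimeter of convex sets is monotone under inclusion, and the perimeter of the convex hull of a closed curve does not exceed the length of the curve. Therefore

$$\sum_{l=i}^{j-1}|p_{l+1}-p_l|+|p_j-p_i|\le d_K(p_i,p_j)+|p_j-p_i|,$$

which is (b). $\square$

## 4. The upper bound

Proposition 5 concerns very special positions of points. We now show that no others need to be considered. The identity used in the proof is the one behind knot insertion [3].

**Proposition 6.** *Let $f$ be analytic near $K$. The maximum of $|f[Z]|$ over $Z\in K^{n+1}$ is attained at a list $Z$ such that $K\cap\operatorname{co}Z$ consists only of the vertices of $\operatorname{co}Z$.*

*Proof.* Among the lists that give the maximum, we choose one with the least value of $\sum_i|z_i|^2$. Suppose that $\zeta\in K\cap\operatorname{co}Z$ is not a vertex. Then $\zeta=\sum_i\alpha_iz_i$, where $\alpha_i\ge0$, $\sum_i\alpha_i=1$, and at least two distinct points have positive weights.

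Let $Z_i$ be obtained from $Z$ by replacing $z_i$ with $\zeta$. By (5), $f[Z]-f[Z_i]=(z_i-\zeta)f[Z,\zeta]$, whence

$$f[Z]=\sum_i\alpha_if[Z_i].$$

So every $Z_i$ with $\alpha_i>0$ also gives the maximum. By strict convexity, $|\zeta|^2<\sum_i\alpha_i|z_i|^2$. Therefore $|\zeta|<|z_i|$ for one of these $i$, a contradiction. $\square$

**Theorem 7.** *Let $K$ be full and quasiconvex, $q=q(K)$, and $\varkappa=\varkappa(K)$. Then for all $n\ge1$,*

$$C_n(K)\le\min\bigl\{2\pi nq\,\varkappa^{n-1},\ q^{2n}\bigr\}.$$

*Proof.* Let $\|f^{(n)}\|_K\le1$, let $Z$ be given by Proposition 6, and let $Q=\operatorname{co}Z$. If $Q$ is a point, then $n!\,|f[Z]|\le1$. Otherwise the entries of $Z$ are the vertices $p_1,\dots,p_k$ of $Q$. We take their numbering and the paths $\gamma_l$ from Proposition 5. By (7),

$$n!\,|f[Z]|\le n\sum_{l=1}^{k-1}\int_{\gamma_l}|M(\zeta;X_l,Y_l)|\,|d\zeta|.\tag{9}$$

For each $l$ there are $a^*\in X_l$ and $b^*\in Y_l$ with $|a^*-b^*|\ge\frac12\operatorname{diam}Q$. Indeed, if both ends of a diameter belong to one list, then any point of the other list is this far from one of them. By Propositions 5(a) and 2(b),

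$$|M(\zeta;X_l,Y_l)|\le\frac{2\varkappa^{n-1}}{\operatorname{diam}Q},\qquad\zeta\in\gamma_l.$$

The total length of the paths is at most $q\sum_l|p_{l+1}-p_l|$. The last sum does not exceed the perimeter of $Q$, which is at most $\pi\operatorname{diam}Q$. Substituting in (9), we obtain the first bound.

For the second bound, we put $s_1=0$ and $s_{l+1}=s_l+|p_{l+1}-p_l|$. We parametrize $\gamma_l$ by $s\in[s_l,s_{l+1}]$ with constant speed, which is at most $q$. Using Proposition 5(b), we have

$$|\zeta(s)-p_i|\le q|s-s_i|,\qquad |p_j-p_i|\ge\frac{|s_j-s_i|}{q}.$$

Let $X_l'$ and $Y_l'$ be obtained by replacing each $p_i$ with $s_i$. For these real lists and $s\in[s_l,s_{l+1}]$, the coefficients in (6) are nonnegative. The moduli of the coefficients for $X_l$, $Y_l$ are at most $q^2$ times as large. By induction,

$$|M(\zeta(s);X_l,Y_l)|\le q^{2n-1}M(s;X_l',Y_l').$$

Formula (7) for the real points and the function $z^n$ gives $n\sum_l\int_{s_l}^{s_{l+1}}M(s;X_l',Y_l')\,ds=1$. Hence the right-hand side of (9) is at most $q^{2n}$. $\square$

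## 5. The lower bounds

**Theorem 8.** *Let $K$ be full and quasiconvex. Then for all $n\ge1$,*

$$C_n(K)\ge\frac{\varkappa(K)^n}{204\sqrt n}.$$

*Proof.* Since $C_n\ge1$, we may assume that $\varkappa(K)>1$. By Proposition 4, $\varkappa(K)$ is then the supremum of the numbers

$$\rho=\frac{S}{|b-a|},\qquad S=|\zeta-a|+|\zeta-b|,$$

over distinct $a,b\in K$ and $\zeta\in W(a,b)$. We fix such $a,b,\zeta$ and prove the bound with $\rho$ in place of $\varkappa(K)$.

We put $\delta=S/(20n)$. If $\operatorname{dist}(\zeta,[a,b])\le\delta$, then $S\le|b-a|+2\delta$. In this case $\rho^{-n}\ge(1-\frac1{10n})^n\ge\frac9{10}$, and the bound follows from $C_n\ge1$. So we assume that the disc $|z-\zeta|\le\delta$ does not meet $[a,b]$.

Since $K$ is full, this disc contains a simple polygonal arc $T$ that is disjoint from $K$ and joins $\zeta$ with the boundary circle. Let

$$g(z)=\frac\beta{z-\zeta}+O(z^{-2})$$

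map the complement of $T$ in the Riemann sphere conformally onto the unit disc. The number $|\beta|$ is the capacity of $T$. The capacity of a continuum is at least a quarter of its diameter [17, Theorem 5.3.2], so $|\beta|\ge\delta/4$.

We put

$$p=\frac{|\zeta-a|}S,\qquad j=\lfloor np\rfloor,\qquad P(z)=(z-a)^j(b-z)^{n-1-j}.$$

Then $0\le j\le np$ and $0\le n-1-j\le n(1-p)$. Hence for $|h|\le\delta$,

$$\Bigl|\frac{P(\zeta+h)}{P(\zeta)}-1\Bigr|\le\exp\Bigl(\frac{j\delta}{pS}+\frac{(n-1-j)\delta}{(1-p)S}\Bigr)-1\le e^{1/10}-1<\frac18.$$

Let $\gamma$ be a shortest path from $a$ to $b$. The curve $\gamma+[b,a]$ has the same winding number $w\ne0$ about all points of $T$. By Cauchy's theorem, for any $\delta'>\delta$,

$$\int_{\gamma+[b,a]}Pg\,dz=w\Bigl(2\pi i\beta P(\zeta)+\oint_{|z-\zeta|=\delta'}\bigl(P(z)-P(\zeta)\bigr)g(z)\,dz\Bigr).$$

Letting $\delta'\to\delta$, we see that the modulus of this integral is at least

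$$2\pi\Bigl(\frac\delta4-\frac\delta8\Bigr)|P(\zeta)|=\frac{\pi\delta}4|P(\zeta)|.$$

On a simply connected neighborhood of $K$ that does not meet $T$, we take $f$ with $f^{(n)}=g$ and apply (8). If $\gamma$ is replaced there by $[a,b]$, the right-hand side has modulus at most $1$, by the beta integral and $|g|\le1$. Therefore

$$C_n(K)\ge\frac n{|b-a|^n}\binom{n-1}j\frac{\pi\delta}4|P(\zeta)|-1=\frac{\pi\rho^n}{80}\binom{n-1}jp^j(1-p)^{n-1-j}-1.$$

The number $j$ is a mode of the binomial distribution with parameters $n-1$ and $p$. By Chebyshev's inequality, at least $3/4$ of its mass lies within $\sqrt n$ of the mean, that is, on at most $3\sqrt n$ integers. So the mass at $j$ is at least $1/(4\sqrt n)$. Thus

$$2C_n(K)\ge C_n(K)+1\ge\frac{\pi\rho^n}{320\sqrt n}.$$

It remains to note that $640/\pi<204$. $\square$

In the next proof, we follow the idea of [18]: the argument of the derivative of a conformal map is compensated by a bounded analytic function. See also [13].

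**Proposition 9.** *For every full set $K$ and every $n\ge1$ one has $C_n(K)\ge e^{-17}q(K)$. In particular, $C_n(K)=\infty$ if $K$ is not quasiconvex.*

*Proof.* By Proposition 1, it suffices to consider $n=1$. If $K$ is disconnected, locally constant functions show that $C_1(K)=\infty$. Let $K$ be connected, let $a,b\in K$ be distinct, and let $U\supset K$ be a bounded simply connected domain.

We take a conformal map $\varphi$ of the strip $|\operatorname{Im}w|<4$ onto $U$ such that $a=\varphi(x_0)$ and $b=\varphi(x_1)$ with real $x_0<x_1$. Bieberbach's inequality in discs of radius $4$ gives $|\varphi''/\varphi'|\le1$ on $\mathbb R$. Hence $\chi=|\varphi'|/\varphi'$ is $1$-Lipschitz on $\mathbb R$. The entire function

$$h(w)=\frac1{\sqrt\pi}\int_{\mathbb R}\chi(x)e^{-(w-x)^2}dx$$

satisfies $|h|\le e^{16}$ in the strip and $|h-\chi|\le1/\sqrt\pi<1-e^{-1}$ on $\mathbb R$. Let $f'=h\circ\varphi^{-1}$. Then

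$$e^{16}C_1(K)|b-a|\ge|f(b)-f(a)|\ge\int_{x_0}^{x_1}\operatorname{Re}(h\varphi')\,dx\ge e^{-1}\int_{x_0}^{x_1}|\varphi'|\,dx.$$

So $a$ and $b$ are joined in $U$ by a path of length at most $e^{17}C_1(K)|b-a|$. We shrink $U$ to $K$ and apply the Arzelà–Ascoli theorem. $\square$

## 6. The estimate

We return to matrices. The set $K$ is no longer assumed to be full, and $R(t,\mu)$ is defined by (1).

**Theorem 10.** *Let $\widehat K$ be quasiconvex, $N\ge2$, and $z_1,\dots,z_N\in K$. Let $A$ be a square complex matrix, and let $f$ be analytic near the union of the segments $[\mu,\lambda]$, $\mu\in K$, $\lambda\in\sigma(A)$. Let $r=u/v$, $\deg u<N$, interpolate $f$ at $z_1,\dots,z_N$ with multiplicities, and let the polynomial $v$ have no zeros at these points or on $\sigma(A)$. Then for any linear functional $\xi$ on the space of matrices,*

$$\bigl|\xi[f(A)-r(A)]\bigr|\le C_{N-1}(\widehat K)\max_{t\in[0,1],\ \mu\in K}\bigl|\xi[R(t,\mu)]\bigr|,$$

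*and for any norm,*

$$\|f(A)-r(A)\|\le C_{N-1}(\widehat K)\max_{t\in[0,1],\ \mu\in K}\|R(t,\mu)\|.\tag{10}$$

*Proof.* Given $\lambda$, every point of $\widehat K$ lies on a segment joining $\lambda$ with a point of $K$. Hence the union of segments does not change when $K$ is replaced by $\widehat K$.

The polynomial $u$ interpolates $vf$, so [9, Proposition 9]

$$f(A)-r(A)=\Omega(A)[v(A)]^{-1}G(A),\qquad G(z)=(vf)[z_1,\dots,z_N,z].\tag{11}$$

For $z$ near $\sigma(A)$, the value $G(z)$ is the divided difference at $z_1,\dots,z_N$ of the function

$$\mu\mapsto(vf)[\mu,z]=\int_0^1(vf)'\bigl((1-t)\mu+tz\bigr)\,dt.\tag{12}$$

Therefore $\xi[f(A)-r(A)]=F[z_1,\dots,z_N]$, where

$$F(\mu)=\int_0^1\xi\Bigl[\Omega(A)[v(A)]^{-1}(vf)'\bigl((1-t)\mu\mathbf 1+tA\bigr)\Bigr]dt$$

is analytic near $\widehat K$. Differentiating, we find

$$\frac{F^{(N-1)}(\mu)}{(N-1)!}=N\int_0^1(1-t)^{N-1}\xi[R(t,\mu)]\,dt.$$

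The weight $N(1-t)^{N-1}$ has integral $1$. By the maximum principle, $\|F^{(N-1)}\|_{\widehat K}=\|F^{(N-1)}\|_K$. Now the first estimate follows from the definition of $C_{N-1}(\widehat K)$. As in [9], we obtain (10) by taking a functional of norm $1$ whose value at $f(A)-r(A)$ is the norm of this matrix. $\square$

It is not obvious that the constant in (10) is the best one, since the right-hand side involves $f$ on all the segments and not only on $K$. The following proposition shows that a matrix can cancel the contribution of the additional points.

**Proposition 11.** *Let $H$ be a polynomial, $B$ a closed disc, and $\varepsilon>0$. Let $\psi$ be continuous on $[0,1]$ and vanish near both ends. Then there exist an entire function $g$ and finitely many numbers $w_i,\lambda_i\in\mathbb C$, with the $\lambda_i$ outside any prescribed finite set, such that*

$$\Bigl|\sum_iw_i\,g\bigl((1-t)\mu+t\lambda_i\bigr)-\psi(t)H(\mu)\Bigr|<\varepsilon,\qquad t\in[0,1],\ \mu\in B.\tag{13}$$

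*Proof.* Let $H(\mu)=\sum_{j=0}^dH_j\mu^j/j!$. For $m>d$ we put $\omega=e^{2\pi i/m}$ and $g(z)=\sum_{k=0}^{m-1}e^{\omega^kz}$. The sum in (13) then equals

$$\sum_{k=0}^{m-1}e^{\omega^k(1-t)\mu}\,\phi(\omega^kt),\qquad\text{where}\quad\phi(x)=\sum_iw_ie^{\lambda_ix}.\tag{14}$$

On the star $\Sigma=\bigcup_k[0,\omega^k]$ we define a continuous function $\phi_0$ by

$$\phi_0(\omega^kt)=\frac{\psi(t)}m\sum_{j=0}^dH_j\,\omega^{-kj}(1-t)^{-j}.$$

With $\phi_0$ in place of $\phi$, the first sum in (14) becomes

$$\psi(t)\sum_{j=0}^dH_j\sum_{\nu=0}^\infty\frac{(1-t)^{\nu m}\mu^{j+\nu m}}{(j+\nu m)!}.$$

As $m\to\infty$, this tends to $\psi(t)H(\mu)$ uniformly on $[0,1]\times B$. We fix $m$ so that the difference is less than $\varepsilon/2$.

The compact set $\Sigma$ has no interior points and has a connected complement. By Lavrentiev's theorem (a special case of Mergelyan's theorem [10]), $\phi_0$ is a uniform limit of polynomials on $\Sigma$. Since $(e^{hx}-1)/h\to x$ as $h\to0$, it is also a uniform limit of exponential sums $\phi$. A small perturbation moves the exponents off the prescribed finite set. A sufficiently close $\phi$ gives (13). $\square$

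**Theorem 12.** *Let $K$ be arbitrary and $N\ge2$. Suppose that (10) holds with a constant $C<\infty$ in place of $C_{N-1}(\widehat K)$ for the norm $\|\cdot\|_2$, for $v=1$, and for all entire $f$, all $z_1,\dots,z_N\in K$, and all square matrices $A$ of all sizes. Then $C\ge C_{N-1}(\widehat K)$.*

*Proof.* We fix a polynomial $F$ and a list $Z=(z_1,\dots,z_N)\in K^N$. We apply Proposition 11 with $H=F^{(N-1)}$, a disc $B\supset K$, a function $0\le\psi\le1$, and $\lambda_i\notin Z$. Let $f$ be an entire function with $f^{(N)}=g$. For $s>0$ we consider the block matrix

$$A_s=\begin{pmatrix}z_1&s\,c^T&0\\0&\operatorname{diag}(\lambda_i)&s\,e\\0&0&z_2\end{pmatrix},\qquad c_i=\frac{w_i(\lambda_i-z_1)(\lambda_i-z_2)}{\Omega(\lambda_i)},$$

where $e$ is the column of ones.

Inverting $z\mathbf 1-A_s$ and using Cauchy's formula, we see that for an entire function $\Phi$ the upper right entry of $\Phi(A_s)$ is $s^2\sum_ic_i\Phi[z_1,z_2,\lambda_i]$. The other entries are $O(s)$ as $s\to\infty$. If $\Phi=\Omega G$ with entire $G$, then the upper right entry is $s^2\sum_iw_iG(\lambda_i)$. Thus

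$$s^{-2}\|\Omega(A_s)G(A_s)\|_2\to\Bigl|\sum_iw_iG(\lambda_i)\Bigr|,$$

uniformly over any locally bounded family of entire functions $G$.

We apply the assumed estimate to $A_s$, divide by $s^2$, and let $s\to\infty$. By (11) and (13),

$$\Bigl|\sum_iw_if[Z,\lambda_i]\Bigr|\le\frac C{N!}\bigl(\|H\|_K+\varepsilon\bigr).$$

The sum on the left is $F_1[Z]$, where $F_1(\mu)=\sum_iw_if[\mu,\lambda_i]$. We put $I=\int_0^1(1-t)^{N-1}\psi(t)\,dt$. By (12) and (13), $|F_1^{(N-1)}-IF^{(N-1)}|\le\varepsilon$ on $B$. Since $B$ is convex, the Hermite–Genocchi inequality gives $|F_1[Z]-IF[Z]|\le\varepsilon$.

We let $\varepsilon\to0$ and then choose $\psi$ so that $I\to1/N$. This yields

$$(N-1)!\,|F[Z]|\le C\,\|F^{(N-1)}\|_K.$$

By the maximum principle in each $z_k$, the inequality extends to all $Z\in\widehat K^N$. Hence $C_{N-1}(\widehat K)\le C$. $\square$

**Corollary 13.** *For $N\ge2$, the least constant with which (10) holds for all admissible $A$, $f$, $r$, and $z_1,\dots,z_N\in K$ is $C_{N-1}(\widehat K)$. Exactly one of the following cases occurs.*

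(a) *$\widehat K$ is convex, and the constant equals $1$ for all $N$.*

(b) *$\widehat K$ is quasiconvex but not convex, and $\lim_{N\to\infty}C_{N-1}(\widehat K)^{1/N}=\varkappa(\widehat K)>1$.*

(c) *$\widehat K$ is not quasiconvex, and there is no finite constant for any $N\ge2$.*

*Proof.* We combine Theorems 10 and 12 with Theorems 7 and 8 and Propositions 1 and 9. $\square$

If the functions of $A$ are controlled by their values on $K$, analyticity on the segments is not needed.

**Corollary 14.** *Let $K$ be full and quasiconvex, $\sigma(A)\subseteq K$, and $\|p(A)\|_2\le c\,\|p\|_K$ for all polynomials $p$ (for normal $A$, one can take $c=1$). Let $f$ be analytic near $K$, and let $z_k$ and $r$ be as in Theorem 10. Then for every vector $y$,*

$$\bigl\|\bigl(f(A)-r(A)\bigr)y\bigr\|_2\le c\,C_N(K)\,\bigl\|\Omega(A)[v(A)]^{-1}y\bigr\|_2\,\frac{\|(vf)^{(N)}\|_K}{N!}.$$

*The constant $C_N(K)$ cannot be decreased, even for $1\times1$ matrices, $c=1$, and $v=1$.*

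*Proof.* The function $G$ in (11) is analytic near $K$, and $\|G\|_K\le C_N(K)\|(vf)^{(N)}\|_K/N!$. By Runge's theorem, $\|G(A)\|_2\le c\,\|G\|_K$. This gives the estimate.

For $A=(\lambda)$ with $\lambda\in K$ different from all $z_k$, and for $c=1$, $v=1$, the estimate is (3) for the list $(z_1,\dots,z_N,\lambda)$. Such lists are dense in $K^{N+1}$, because $K$ has no isolated points. $\square$

*Remark 1.* The rational Arnoldi approximation of $f(A)y$ has the form $r(A)y$, where $r$ interpolates $f$ at the rational Ritz values [11, Theorem 3.3]. So Theorem 10 and Corollary 14 apply to it whenever their assumptions hold with the Ritz values as the points $z_k$. For nonconvex $K$, the inclusion of these values in $K$ has to be checked.

## 7. Two examples

**Example 1.** Let $K=[0,e^{i\beta}]\cup[0,e^{-i\beta}]$, $0<\beta<\pi/2$. Then $q=\varkappa=1/\sin\beta$. We show that $C_n(K)=O(\varkappa^n/\sqrt n)$. Thus the order in Theorem 8 is attained.

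By Proposition 6, it is enough to consider lists with two distinct values $a$ and $b$, one on each segment. We put

$$\rho(\zeta)=\frac{|\zeta-a|+|\zeta-b|}{|b-a|},\qquad p(\zeta)=\frac{|\zeta-a|}{|\zeta-a|+|\zeta-b|}.$$

By (8), for $\|f^{(n)}\|_K\le1$ and $\gamma=[a,0]+[0,b]$,

$$n!\,|f[Z]|\le n\int_\gamma\rho^{n-1}\binom{n-1}jp^j(1-p)^{n-1-j}\frac{|d\zeta|}{|b-a|}.$$

On each of the two segments of $\gamma$, the function $\rho$ is convex, is at most $\varkappa$ at $0$, and equals $1$ at the other end. Hence

$$n\int_\gamma\rho^{n-1}\frac{|d\zeta|}{|b-a|}\le\varkappa\,n\int_0^1\bigl(\varkappa-(\varkappa-1)x\bigr)^{n-1}dx\le\frac{\varkappa^{n+1}}{\varkappa-1}.$$

Let $\varkappa'=(1+\varkappa)/2$. The part of $\gamma$ where $\rho\le\varkappa'$ contributes at most $n\varkappa(\varkappa')^{n-1}$. On the remaining part, $|2p-1|\le1/\rho\le1/\varkappa'<1$. There the binomial factor is $O(n^{-1/2})$ uniformly in $j$, and the claim follows.

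**Example 2.** Let $K=\{e^{i\tau}:|\tau|\le\alpha\}$, $0<\alpha<\pi$. Then $q=\alpha/\sin\alpha$ and $\varkappa=1/\cos(\alpha/2)$. We put $m=(n+1)/2$ and show that

$$C_n(K)\le\frac{\int_{\mathbb R}(\sinh^2y+\varkappa^{-2})^{-m}\,dy}{\int_{\mathbb R}(\sinh^2y+1)^{-m}\,dy},\tag{15}$$

with equality for odd $n$. By Laplace's method, the right-hand side is $(1+o(1))\varkappa^n$. In view of Proposition 1, $C_n(K)$ has the exact order $\varkappa^n$.

We order the points $z_j=e^{i\tau_j}$ along the arc and use (7) with the subarcs between them. If $\zeta=e^{i\tau}$ lies between $a=e^{i\tau_a}$ and $b=e^{i\tau_b}$, the two coefficients in (6) are nonnegative multiples of $e^{i(\tau-\tau_b)/2}$ and $e^{i(\tau-\tau_a)/2}$. By induction, $M(\zeta;X_l,Y_l)$ is a nonnegative multiple of

$$-i\,e^{i(n-1)\tau/2}\,e^{-i(\tau_0+\dots+\tau_n)/2}.$$

(The nonnegative factor is a trigonometric B-spline, cf. [15].) So $\zeta^{-m}M\,d\zeta$ has a constant argument. Consequently, for every $Z$, the supremum of $|f[Z]|$ under the condition $\|f^{(n)}\|_K\le1$ is attained when $f^{(n)}(z)=z^{-m}$.

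Let $\mathrm B$ be the beta function. Then $z^{-m}=\mathrm B(m,m)^{-1}\int_0^\infty x^{m-1}(x+z)^{-n-1}dx$. Therefore, for this $f$,

$$n!\,f[Z]=\frac1{\mathrm B(m,m)}\int_0^\infty\frac{x^{m-1}\,dx}{\prod_{j=0}^n(x+z_j)}.$$

Here $\prod_j|x+z_j|\ge|x+e^{i\alpha}|^{2m}$. If $n$ is odd and each of the points $e^{\pm i\alpha}$ is taken $m$ times, the denominator equals $|x+e^{i\alpha}|^{2m}$. The substitution $x=e^{2y}$ in this integral and in the one for $\mathrm B(m,m)$ gives (15).

For instance, let $A$ be unitary with $\sigma(A)\subseteq K$, and let the polynomial $p$ of degree less than $N$ interpolate the principal logarithm at $N$ points of $K$. For every $\alpha<\pi$, Corollary 14 and (15) give

$$\|\log A-p(A)\|_2\le\frac{1+o(1)}{N\cos^N(\alpha/2)}\,\|\Omega(A)\|_2.$$

If $\alpha<\pi/2$ and both ends of the arc are among the points, the right-hand side of (2) is at least $\|\Omega(A)\|_2/(N\cos^N\alpha)$; take $t=0$ and $\mu=\cos\alpha$. So in this case the passage from the convex hull to the arc improves the estimate by an exponential factor.

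*Remark 2.* The examples show that the factor of $\varkappa^n$ in $C_n(K)$ can have order $n^{-1/2}$ or order $1$, depending on $K$. We do not know whether the factor $n$ in Theorem 7 can be replaced by a constant depending on $K$.
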